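\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title{\bf When Does Imputation Help?\\ Minimax Prediction from Heterogeneous\\ Blockwise-Missing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-source studies rarely record every modality in every source, and the analyst must decide whether to impute the missing blocks or to learn directly from the observed ones. We settle this choice for Gaussian linear models with covariate shift and posterior drift. For every design of missing patterns and every source, we determine the minimax prediction risk, up to constants that depend only on the number of modalities and a condition number. The risk is the posterior variance of an explicit kernel on the patterns, plus the cost of estimating the imputation model. It shows that the biases of the two strategies can be multiplied, and that no procedure improves on their product. The optimal estimator retrieves shared representers from imputation residuals, and it adapts to the unknown bias of the imputation model. For balanced designs with many modalities, we obtain rates with constants free of the number $M$ of modalities, and an exact limit: under unrestricted shift, each factor $M$ in the sample size is worth one step of the Chebyshev iteration.
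\end{abstract}

\section{Introduction}

Studies that pool several cohorts seldom measure the same things in all of them. In Alzheimer's disease research, for example, magnetic resonance images, positron emission scans and gene expression are available for different groups of subjects. Each group needs a predictor that uses the modalities it has, and most groups are too small to learn one alone.

There are two ways to borrow information. Imputation-based methods learn the dependence among modalities from the pooled data and fill in the missing blocks. They are biased when this dependence changes across sources. Imputation-free methods, such as the Blockwise Representation Retrieval ($BR^2$) learning of Xu and Qu (2025), share a dictionary of \emph{representers} within each modality. They avoid the imputation model, but the best use of a modality depends on which other modalities accompany it, so a shared dictionary has a bias of its own. Xu and Qu found no uniform winner in their experiments, and asked for a quantitative criterion that decides between the strategies.

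In this work, we obtain such a criterion by computing the minimax risk. Let $\alpha$ be the signal strength, $\rho$ the strength of dependence among modalities, and $\delta$ the bias of the pooled covariance used for imputation. Our starting point is that blockwise missingness itself generates a representer dictionary. Its representers are indexed by sets $A$ of modalities, and a source retrieves $A$ exactly when it observes all of $A$. Without imputation, the representer of $A$ has size at most of order $\alpha\rho^{|A|-1}$. Working with imputation residuals reduces this to $\alpha\delta\rho^{|A|-2}$ when $|A|\ge2$. We prove that, apart from the cost of estimating the imputation model, these bounds contain all the information that any procedure can exploit. This yields the minimax risk of each source for every design (Theorem~\ref{thm:main}), and one estimator attains it without knowing $\delta$ (Theorem~\ref{thm:adapt}).

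To illustrate, take three modalities, large samples from all incomplete patterns, few complete cases, and $\delta\le\rho$. Imputation followed by regression can retain an error of order $\alpha^2\delta^2$. Imputation-free retrieval predicts the complete cases with an error of order $\alpha^2\rho^4$. The minimax risk for the complete cases is of order $\alpha^2\delta^2\rho^2$, which is smaller than both when $\delta\ll\rho\ll1$.

Moreover, we study a growing number $M$ of modalities, each of dimension $p$, in the design where every source observes $L$ of them. The same product law holds with constants free of $M$ (Theorem~\ref{thm:many}). Under unrestricted shift and weak signal, we find the exact limit of the risk (Theorem~\ref{thm:exact}). It is a step function of the sample size $N$, which drops each time $N\alpha^2/p$ passes a power of $M$. Without shift, the second power already suffices for consistency.

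\subsection{Related works}

Most theory for blockwise missing data concerns one regression vector common to all sources. Examples are multiple blockwise imputation (Xue and Qu, 2021), the pooled covariance method of Yu et al.\ (2020), and the minimax analyses of Cheng et al.\ (2023) and Risebrow and Berrett (2026). In contrast, we ask how the risk of each source depends on a shift that biases the pooled covariance.

Pattern-specific prediction has been studied by Ayme et al.\ (2022), who allow a separate regression for each pattern, and by Stempfle et al.\ (2023), who add sparse corrections to a common model. Recently, Yu et al.\ (2026) bounded the risk of a pooled fit followed by a correction from the target pattern, for data missing completely at random. Their bound pays the smaller of the local estimation error and the squared size of the correction. Our results show how to learn the correction from other patterns as well, and they come with matching lower bounds. Sell et al.\ (2024) obtain minimax classification rates governed by counts of available cases, under an assumed ANOVA structure. Similar counts appear here, but the structure is derived from the model.

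Expanding a pattern-specific predictor as a polynomial in the missingness indicators is due to Hazan et al.\ (2015) and Le Morvan et al.\ (2020), who use Neumann series; see also Bertsimas et al.\ (2025). The imputation-free half of Lemma~\ref{lem:exp} is their idea with Chebyshev polynomials. To our knowledge, neither the statistical optimality of such expansions nor their optimal combination with a biased imputation model was known. Our proofs also use the duality of optimal recovery (Donoho, 1994), adaptation in the manner of Lepski (1990), and the tridiagonal matrices that are worst for iterative solvers (Greenbaum, 1979; Nemirovski and Yudin, 1983).

\subsection{Organization}

Section~\ref{sec:prelim} sets up the problem and Section~\ref{sec:method} constructs the estimators. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their scope. All proofs are in the Appendix.

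\section{Preliminaries}\label{sec:prelim}

There are $M$ modalities $x_1,\dots,x_M\in\R^p$ and $S$ sources, with distinct nonempty patterns $O_s\subseteq[M]$. We observe $N\ge2$ independent triples $(s,x_{O_s},y)$, where source $s$ is drawn with known probability $\pi_s>0$. Put $n_s=N\pi_s$. Following the terminology of Xu and Qu (2025), we call
\[
N_A=\sum_{s:\,A\subseteq O_s}n_s
\]
the \emph{integrativeness} of a set $A$ of modalities. A subscript $O$ on a vector or matrix selects the blocks in $O$, and vectors are padded with zeros when needed. The norm $\|\cdot\|$ is the Euclidean or operator norm.

The sources are linked by a reference population in which $(x,y)$ is centered Gaussian, with $\Sigma=\Cov(x)$ and $\mu=\Cov(x,y)$. Its regression vector for pattern $O$ is $\beta_O=\Sigma_O^{-1}\mu_O$, with residual variance $\sigma_O^2$. The pooled data estimate the \emph{available-case covariance} $\bar\Sigma$, whose blocks are $\bar\Sigma_{mm'}=\E[x_mx_{m'}^\top\mid m,m'\in O_s]$. Blocks that are never observed are set to zero. Fix $\kappa>1$, and let $0<\alpha\le1$, $0<\rho\le1-1/\kappa$, $0\le h\le\alpha$ and $0\le\delta\le\infty$.

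\begin{assumption}\label{ass}
We have $\Var(y)\le2$ in the reference population, and for every source $s$:
\begin{itemize}
\item[(a)] (Dependence and signal) $(1-\rho)I\preceq\Sigma_{O_s}\preceq I$ and $\|\beta_{O_s}\|\le\alpha$.
\item[(b)] (Covariate shift) In source $s$, $x_{O_s}\sim N(0,Q_s)$ with $\kappa^{-1}I\preceq Q_s\preceq I$.
\item[(c)] (Posterior drift) In source $s$, $y\mid x_{O_s}\sim N(b_s^\top x_{O_s},\sigma_{O_s}^2)$ with $\|b_s-\beta_{O_s}\|\le h$.
\item[(d)] (Imputation bias) $\|\bar\Sigma_{O_s}-\Sigma_{O_s}\|\le\delta$.
\end{itemize}
\end{assumption}

\begin{remark}
Data missing completely at random have $\delta=h=0$. If membership in a source depends only on the covariates that it observes, then $h=0$ but $\delta$ can be large. Condition (a) bounds the condition number. A small $\rho$ means that the modalities are standardized and weakly dependent.
\end{remark}

The excess risk of a predictor $f$ in source $s$ is $\mathcal E_s(f)=\E_{x\sim N(0,Q_s)}\{f(x)-b_s^\top x\}^2$. We study the source-specific and average minimax risks
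\[
\M_s=\inf_{\hat f}\sup\E\,\mathcal E_s(\hat f),\qquad
\bar\M=\inf_{\hat f_1,\dots,\hat f_S}\sup\E\sum_s\pi_s\mathcal E_s(\hat f_s).
\]
The suprema are over Assumption~\ref{ass}, and the infima are over all procedures, linear or not. Throughout,
\[
r=\frac{\rho}{(1+\sqrt{1-\rho})^2}\in[\rho/4,\rho],\qquad \delta_*=\min(\delta,\rho),\qquad
\omega_1=1,\qquad \omega_j=\delta_*r^{j-2}\quad(j\ge2).
\]

\section{Methodology}\label{sec:method}

\subsection{Retrieval from imputation residuals}

Consider predictors of the form
\begin{equation}\label{model}
f_s(x)=\Big\langle\sum_{\emptyset\ne A\subseteq O_s}\theta_A+\Delta_s,\;W_s^{-1}x_{O_s}\Big\rangle .
\end{equation}
Here $\theta_A$ is supported on the modalities in $A$ and is shared by all sources that observe $A$. The vector $\Delta_s$ absorbs posterior drift.

Both existing strategies are special cases. If $W_s=I$, then (\ref{model}) is a $BR^2$ model with linear representers $\langle\theta_{A,m},x_m\rangle$. If $W_s=\hat\Sigma_{O_s}$ for a covariance estimate $\hat\Sigma$, then block $m$ of $W_s^{-1}x_{O_s}$ is a linear transform of the residual from imputing $x_m$ by the other observed modalities. Keeping only singletons $A$ then gives imputation followed by regression, because the imputed vector is $\hat\Sigma_{\cdot O_s}\hat\Sigma_{O_s}^{-1}x_{O_s}$.

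Let $\hat\Sigma_{mm'}$ be the average of $x_mx_{m'}^\top$ over those of the first $\lceil N/2\rceil$ observations that record both modalities, or zero if there are none. We distinguish two cases.
\begin{itemize}
\item If $\delta\le\rho/(2\kappa)$, imputation is \emph{on}. Then $W_s$ is $\hat\Sigma_{O_s}$ with its eigenvalues clipped to $[1-\rho-\delta,1+\delta]$, and we put $\bar W_O=\bar\Sigma_O$.
\item Otherwise imputation is \emph{off}, and $W_s=I$ and $\bar W_O=I$.
\end{itemize}
In both cases the spectra of $W_s$ and $\bar W_{O_s}$ lie in $[1/(2\kappa),2]$.

\subsection{Penalizing by integrativeness}

Let $\tilde b_s$ be the least squares estimate from source $s$ alone, projected onto the ball of radius 2, or zero if it is not unique. Put $\tilde v_s=W_s\tilde b_s$. We minimize
\begin{equation}\label{ridge}
\sum_sn_s\Big\|\tilde v_s-\sum_{\emptyset\ne A\subseteq O_s}\theta_A-\Delta_s\Big\|^2
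+p\sum_A\frac{\|\theta_A\|^2}{\alpha^2\omega_{|A|}^2}+p\sum_s\frac{\|\Delta_s\|^2}{h^2},
\end{equation}
where a zero denominator forces the numerator to vanish. The representer of $A$ is thus shrunk heavily unless $N_A$ exceeds $p/(\alpha\omega_{|A|})^2$. The problem separates over modalities. For modality $m$, define matrices indexed by the sources that observe $m$:
\begin{gather*}
K_m(s,s')=\alpha^2\sum_{A:\,m\in A\subseteq O_s\cap O_{s'}}\omega_{|A|}^2+h^2\I(s=s'),\qquad
\Lambda_m=\mathrm{diag}(p/n_s),\\
V_m=K_m-K_m(K_m+\Lambda_m)^{-1}K_m .
\end{gather*}
The fitted values of (\ref{ridge}) are $\hat v_{\cdot,m}=K_m(K_m+\Lambda_m)^{-1}\tilde v_{\cdot,m}$, and the predictor of source $s$ has coefficient $\hat b_s=W_s^{-1}\hat v_s$.

\subsection{Extension to many modalities}\label{sec:manymethod}

When $M$ is large, most patterns have too few observations for a separate fit. Taking $h=0$, we then drop $\Delta_s$ from (\ref{model}) and keep only the sets with $|A|\le t$. This leaves $d_1+\dots+d_t$ representers, where $d_j=M\binom{M-1}{j-1}$. We fit them by one pass of projected stochastic gradient descent on the pooled squared loss of the last $\lfloor N/2\rfloor$ observations. The details are in Appendix~\ref{app:sgd}. We call this the \emph{order-$t$ estimator}.

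\section{Theoretical Results}\label{sec:theory}

We first justify the model (\ref{model}). A vector-valued function of $O$ has \emph{order $t$} if it equals $\sum_{A\subseteq O,\,1\le|A|\le t}\theta_A$ with each $\theta_A$ supported on $A$. Let $T_t$ be the Chebyshev polynomial of degree $t$, and put
\[
E_t=\frac1{T_t(2/\rho-1)}=\frac{2r^t}{1+r^{2t}} .
\]

\begin{lemma}\label{lem:exp}
Suppose Assumption~\ref{ass} holds. For each $t\ge0$ there is a function $G_t$ of order $t$ such that, for every $O$ contained in a pattern,
\[
\|\bar W_O\beta_O-G_t(O)\|\le C\alpha\omega_{t+1}.
\]
If imputation is off, the left side is also at most $E_t\|\beta_O\|$. Moreover, $\bar W_O\beta_O=\sum_{\emptyset\ne A\subseteq O}\theta_A$, with $\theta_A$ supported on $A$ and $\|\theta_A\|\le C2^{|A|}\alpha\omega_{|A|}$. The constant $C$ depends only on $\kappa$.
\end{lemma}

The lemma suggests the rate
\begin{equation}\label{rate}
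R_s(\delta)=\sum_{m\in O_s}V_m(s,s)+\alpha^2\sum_{A\subseteq O_s,\;|A|=2}\min\Big(\rho^2,\frac p{N_A}\Big).
\end{equation}
Our main theorem shows that it is the minimax rate.

\begin{theorem}\label{thm:main}
Let $p\ge2^M$. There are constants $c,C>0$, depending only on $M$ and $\kappa$, such that for every design $(O_s,\pi_s)_{s\le S}$, all $N,\alpha,\rho,\delta,h$, and every source $s$,
\[
c\,R_s(\delta)\le\M_s\le C\,R_s(\delta).
\]
The estimator (\ref{ridge}) attains the upper bound for all sources at once, and for every $p\ge1$.
\end{theorem}

The first term of (\ref{rate}) is the cost of extrapolating to pattern $O_s$ from the available patterns. The second is the cost of estimating the imputation model. Both can be computed from the design and the four parameters.

The ratio $R_s(\infty)/R_s(\delta)$ is the criterion that we sought. Its numerator is the risk guaranteed without imputation, and its denominator is the best possible risk. By (\ref{dual}) below, the ratio lies between $1$ and $(\rho/\delta_*)^2$. In particular, imputation-free retrieval is minimax in every design once $\delta$ is comparable to $\rho$. For a broad class of designs, the rate is a function of integrativeness alone.

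\begin{corollary}\label{cor}
Let $p\ge2^M$ and $h=0$. Suppose every nonempty $A\subseteq O_s$ is the pattern of a source $s'$ with $n_{s'}\ge\gamma N_A$. Then, with constants depending on $M$, $\kappa$ and $\gamma$,
\[
\M_s\asymp\max_{\emptyset\ne A\subseteq O_s}\min\Big(\alpha^2\omega_{|A|}^2,\frac p{N_A}\Big)
+\alpha^2\sum_{A\subseteq O_s,\;|A|=2}\min\Big(\rho^2,\frac p{N_A}\Big).
\]
\end{corollary}

For example, let $M\ge3$, let each incomplete pattern have sample size $n$, and let the complete pattern have $n_0\le n$. The minimax risk of the complete source is then of order
\begin{equation}\label{example}
\min\Big(\alpha^2,\frac pn\Big)+\min\Big(\alpha^2\delta_*^2\rho^{2(M-2)},\frac p{n_0}\Big).
\end{equation}
The bias $\delta$ enters to the second power only, however many patterns are available. Imputation therefore replaces exactly one factor $\rho$ by $\delta$.

Neither strategy reaches (\ref{example}) alone. Take $M=3$ and $n\to\infty$. Appendix~\ref{app:cor} shows that imputation followed by a common regression can keep an error of order $\alpha^2\delta_*^2$ in some source. It also shows that the regression vectors of the incomplete sources determine that of the complete source only up to a squared error of order $\alpha^2\rho^4$, even without shift.

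The formula also informs the design of studies. If the three single-modality sources are removed and $n_0\le p$, the limit of the risk grows from order $\alpha^2\delta_*^2\rho^2$ to order $\alpha^2\delta_*^2$; see Appendix~\ref{app:cor}. Thus cohorts with a single modality can substantially improve prediction for complete cases.

In practice $\delta$ is unknown, and the target source may be too small for validation. Let $\hat b_s^{(k)}$ be the estimator (\ref{ridge}) tuned with $\delta_k=2^k/N$, for $0\le k\le\lceil\log_2N\rceil$. Let $\mathcal B_k$ be the ball with center $\hat b_s^{(k)}$ and squared radius $C_0R_s(\delta_k)$. Starting from zero, project successively onto $\mathcal B_0,\mathcal B_1,\dots$, and finally onto the ball of radius 2. Call the result $\check b_s$.

\begin{theorem}\label{thm:adapt}
There are constants $C_0$ and $C$, depending only on $M$ and $\kappa$, such that under Assumption~\ref{ass} with any $\delta\in[0,\infty]$,
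\[
\E\,\mathcal E_s(\check b_s)\le C\{R_s(\delta)+e^{-p}\}.
\]
Hence $\check b_s$ is minimax rate-optimal for all $\delta$ at once when $p\ge\max\{2^M,\log(N/\alpha^2)\}$.
\end{theorem}

The analyst therefore does not have to choose between the strategies. Since the constants above depend on $M$, we next let $M$ grow. In the \emph{balanced design}, the patterns are all subsets of size $L$, with equal probabilities.

\begin{theorem}\label{thm:many}
Let $h=0$ and $2\le t\le M$. All constants in this statement depend only on $\kappa$.
\begin{itemize}
\item[(a)] In every design, the order-$t$ estimator has average risk at most
\[
C\{\alpha^2\omega_{t+1}^2+p(d_1+\dots+d_t)/N\}.
\]
\item[(b)] Take the balanced design with $4t^2\le L\le M/(8t)$, $p\ge3M^t$ and $\alpha^2\le\rho$. If $pd_t\le N\alpha^2\omega_t^2$ and $pd_{t+1}\ge N\alpha^2\omega_{t+1}^2$, then
\[
\bar\M\asymp\alpha^2\delta_*^2\,r^{2(t-1)}+pd_t/N .
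\]
\end{itemize}
\end{theorem}

The conditions on $N$ in (b) identify $t$ as the largest order that the sample can afford. The product law now holds for strong dependence as well, and with the precise base $r$. Under unrestricted shift we can also identify the constant.

\begin{theorem}\label{thm:exact}
Fix $\rho$ and $t\ge1$, and let $\delta=\infty$ and $h=0$. Consider balanced designs with $L\to\infty$, $L/M\to0$, $\alpha\to0$ and $p\ge3M^t$. If $pM^t\ll N\alpha^2\ll pM^{t+1}$, then
\[
\frac{\bar\M}{\alpha^2}\longrightarrow\frac1{T_t(2/\rho-1)^2}.
\]
The order-$t$ estimator with imputation off attains this limit.
\end{theorem}

The limit is the worst-case squared error of $t$ Chebyshev steps for solving $\Sigma_O\beta=\mu_O$. Consequently, to reach a relative error $\varepsilon$, the ratio $N\alpha^2/p$ must be a power of $M$ whose exponent grows like $\log(1/\varepsilon)$. If instead $\delta=0$, Theorem~\ref{thm:many}(a) gives $\bar\M\le CpM^2/N$. Covariate shift thus raises the sample complexity from quadratic in $M$ to an arbitrarily high power, and a $BR^2$ model is asymptotically optimal in that regime, including the constant.

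\section{Discussion}\label{sec:disc}

We have determined when, and by how much, imputation improves prediction from heterogeneous blockwise-missing data. It helps only if the pooled covariance is biased by less than the dependence it describes. The optimal procedure then retrieves shared representers from the imputation residuals.

Several questions remain. First, our results concern Gaussian linear models, and the lower bounds need high-dimensional modalities. We do not know the corresponding rates for neural network representers. Second, the constants in Theorem~\ref{thm:main} are exponential in $M$, and we remove this dependence only for balanced designs. Third, Theorem~\ref{thm:adapt} adapts to $\delta$ but takes the bounds $\alpha$, $\rho$ and $h$ as given. Finally, this study is theoretical, and the numerical behavior of the estimators remains to be examined.

\appendix
\section{Proofs}

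Constants $c,C$ may change from line to line. They depend only on $\kappa$, except in Appendices~\ref{app:upper}--\ref{app:cor}, where they may also depend on $M$.

\subsection{Proof of Lemma~\ref{lem:exp}}

If $O\subseteq O_s$, the spectrum of $\Sigma_O$ lies in $[1-\rho,1]$, and $\|\beta_O\|\le\kappa\|\mu_{O_s}\|\le\kappa\alpha$. This gives the case $t=0$, with $G_0=0$.

The function $O\mapsto\mu_O$ has order 1. If $G$ has order $t$ and $B$ is a fixed matrix, then
\[
B_OG(O)=\sum_{m\in O}\sum_{A\subseteq O}(B\theta_A)_m
\]
has order $t+1$, as we see by assigning each term to the set $A\cup\{m\}$. Let $q_t(x)=E_tT_t\{(2-\rho-2x)/\rho\}$. Then $q_t(0)=1$, and $|q_t|\le E_t$ on $[1-\rho,1]$. The vector $H_t(O)=\{I-q_t(\Sigma_O)\}\beta_O$ is a polynomial of degree $t-1$ in $\Sigma_O$ applied to $\mu_O$. Hence $H_t$ has order $t$, and $\|\beta_O-H_t(O)\|\le E_t\|\beta_O\|$.

If imputation is off, take $G_t=H_t$. Then $\delta_*\ge\rho/(2\kappa)$, so $E_t\le2\rho r^{t-1}\le4\kappa\omega_{t+1}$. If imputation is on, take
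\[
G_t(O)=\mu_O+(\bar\Sigma-\Sigma)_OH_{t-1}(O).
\]
This has order $t$, and
\[
\bar\Sigma_O\beta_O-G_t(O)=(\bar\Sigma-\Sigma)_O\{\beta_O-H_{t-1}(O)\}
\]
has norm at most $\delta E_{t-1}\kappa\alpha\le2\kappa\alpha\omega_{t+1}$.

Finally, M\"obius inversion gives $\theta_A=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\bar W_{A'}\beta_{A'}$. The same alternating sum vanishes for $G_{|A|-1}$. Subtracting it proves the bound on $\theta_A$. \qed

\subsection{Auxiliary results}

\paragraph{Concentration.} For $z\ge0$ and $A=\{m,m'\}$ with $N_A>0$, where $m=m'$ is allowed,
\begin{align}
\Pr\{\min(1,\|\hat\Sigma_{mm'}-\bar\Sigma_{mm'}\|^2)>C(p+z)/N_A\}&\le Ce^{-z},\label{tail1}\\
\Pr\{\|\tilde b_s-b_s\|^2>C(Mp+z)/n_s\}&\le Ce^{-z}.\label{tail2}
\end{align}
Both variables are bounded, so we may assume that $N_A$ exceeds a large multiple of $p+z$, and $n_s$ a large multiple of $Mp+z$. By the Chernoff bound, the number of relevant observations is then at least $N_A/4$, or $n_s/2$, except with probability $e^{-z}$. Given this number, the observations are independent and sub-Gaussian. The sample covariance of $k$ such vectors in $\R^d$ has error at most $C\{\sqrt{(d+z)/k}+(d+z)/k\}$ with probability $1-2e^{-z}$ (Vershynin, 2012, Remark 5.40). This proves (\ref{tail1}). It also bounds the smallest eigenvalue of the design, and (\ref{tail2}) follows from the $\chi^2$ tail bound.

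When imputation is on, $\bar\Sigma_{O_s}$ has its spectrum in the clipping interval, which has length at most $2\rho$. By Weyl's inequality, clipping moves $\hat\Sigma_{O_s}$ by at most $\|\hat\Sigma_{O_s}-\bar\Sigma_{O_s}\|$. Therefore, in both modes,
\begin{equation}\label{Werr}
\|W_s-\bar W_{O_s}\|^2\le4\sum_{m,m'\in O_s}\min(\rho^2,\|\hat\Sigma_{mm'}-\bar\Sigma_{mm'}\|^2).
\end{equation}

\paragraph{Duality.} Write $K_m=\Phi\Phi^\top$. The matrix $\Phi$ has one column $s\mapsto\alpha\omega_{|A|}\I(A\subseteq O_s)$ for each $A\ni m$, and one column $he_s$ for each source that observes $m$. Here $e_s$ is a standard basis vector. Completing the square and using the Woodbury identity gives
\begin{equation}\label{dual}
\begin{split}
V_m(s,s)&=\min_\lambda\big\{\|\Phi^\top(e_s-\lambda)\|^2+\lambda^\top\Lambda_m\lambda\big\}\\
&=\max_z\big\{(\Phi z)_s^2:\ \|z\|^2+\|\Lambda_m^{-1/2}\Phi z\|^2\le1\big\}.
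\end{split}
\end{equation}
The minimizer is $\lambda=(K_m+\Lambda_m)^{-1}K_me_s$. In particular, $V_m(s,s)$ is increasing in $K_m$, and multiplying $K_m$ by $a\ge1$ multiplies it by at most $a$. Taking $z$ supported on one set gives
\begin{equation}\label{single}
V_m(s,s)\ge\tfrac12\min(\alpha^2\omega_{|A|}^2,p/N_A)\qquad(m\in A\subseteq O_s).
\end{equation}

\paragraph{Chains.} Put $\bar a=1-\rho/2$. Let $J_k$ be the $k\times k$ tridiagonal matrix with diagonal $\bar a$ and off-diagonal $-\rho/4$. Since $r+1/r=4\bar a/\rho$, we have
\[
\det J_k=\Big(\frac\rho{4r}\Big)^k\frac{1-r^{2k+2}}{1-r^2}\le\kappa\Big(\frac\rho{4r}\Big)^k .
\]
Using $4r\ge\rho$, we obtain
\begin{equation}\label{chain}
(J_k^{-1})_{1k}=(\rho/4)^{k-1}/\det J_k\ge r^{k-1}/\kappa .
\end{equation}

\begin{lemma}\label{lem:info}
Let $U_1,\dots,U_K$ be independent uniformly random $p'\times d$ matrices with orthonormal columns, where $d\le p'/2+1$. Suppose the data have law $P_U$, and $\KL(P_U\|P_0)\le\mathcal I$ for all $U$ and some fixed $P_0$. Then the posterior means satisfy $\sum_k\E\|\bar U_k\|_F^2\le8\mathcal I/p'$.
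\end{lemma}

\begin{proof}
The QR decomposition of a standard Gaussian $p'\times d$ matrix $G$ yields a uniform $U$ and an independent triangular factor. Thus $\E[G\mid U]=U\,\mathrm{diag}(\E\chi_{p'-i+1})_{i\le d}$, and each diagonal entry is at least $\sqrt{p'}/2$. Jensen's inequality gives $\E e^{\langle H,U\rangle}\le e^{2\|H\|_F^2/p'}$ for every $H$. Apply the Donsker--Varadhan inequality with $H_k=p'\bar U_k/4$. It shows that $p'\sum_k\|\bar U_k\|_F^2/8$ is at most the divergence of the posterior from the prior. The expectation of this divergence is the mutual information, which is at most $\mathcal I$.
\end{proof}

\subsection{Upper bound in Theorem~\ref{thm:main}, and Theorem~\ref{thm:adapt}}\label{app:upper}

Let $Z$ be the maximum of $1$, all $n_s\|\tilde b_s-b_s\|^2/p$, and all $N_{\{m,m'\}}\min(1,\|\hat\Sigma_{mm'}-\bar\Sigma_{mm'}\|^2)/p$. It does not depend on the tuning. Since $S\le2^M$, (\ref{tail1}) and (\ref{tail2}) give $\E Z\le C$ and $\Pr(Z>C)\le Ce^{-p}$.

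Put $v_s=\bar W_{O_s}b_s$. By (\ref{Werr}), $\|\tilde v_s-v_s\|^2\le CZp/n_s$. By Lemma~\ref{lem:exp} and Assumption~\ref{ass}(c), $v_{s,m}=\sum_i\Phi_{si}w_i$ for vectors $w_i$ of norm at most $C$. With $\lambda$ the minimizer in (\ref{dual}),
\[
\hat v_{s,m}-v_{s,m}=\sum_{s'}\lambda_{s'}(\tilde v_{s',m}-v_{s',m})-\sum_i\{\Phi^\top(e_s-\lambda)\}_i\,w_i .
\]
The Cauchy--Schwarz inequality gives $\|\hat v_{s,m}-v_{s,m}\|^2\le CZ\,V_m(s,s)$. Next,
\[
\hat b_s-b_s=W_s^{-1}\{\hat v_s-v_s+(\bar W_{O_s}-W_s)b_s\},\qquad\|b_s\|\le2\alpha .
\]
Apply (\ref{Werr}) again, and absorb its terms with $m=m'$ by (\ref{single}). We obtain
\begin{equation}\label{det}
\|\hat b_s-b_s\|^2\le CZ\,R_s(\delta).
\end{equation}
Since $Q_s\preceq I$, taking expectations proves the upper bound.

For Theorem~\ref{thm:adapt}, choose $C_0$ so that (\ref{det}) is at most $C_0R_s$ on the event $Z\le C$. On this event, $b_s\in\mathcal B_k$ whenever $\delta_k\ge\min(\delta,1)$. This includes $\delta>1$, because imputation is off for the last $k$. After the first such projection, the squared error is at most $4C_0R_s(\delta_k)$. Later projections are onto convex sets that contain $b_s$, so they do not increase the error. As $\delta_k\le2\max(\delta,1/N)$, we have $R_s(\delta_k)\le4R_s(\max(\delta,1/N))$.

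It remains to check that $R_s(1/N)\le CR_s(0)$. Let $V^0$ and $\lambda$ be the value and minimizer in (\ref{dual}) at $\delta=0$. Then $\|\lambda\|^2\le NV^0$, and $V^0\ge\alpha^2/(2N)$ by (\ref{single}). Using the same $\lambda$ at $\delta=1/N$ adds at most $C\alpha^2N^{-2}(1+NV^0)\le CV^0$. Outside the event $Z\le C$, the loss is at most 16. The last claim of the theorem follows from $R_s\ge\alpha^2/(2N)$. \qed

\subsection{Lower bound in Theorem~\ref{thm:main}}\label{app:lower}

The rate (\ref{rate}) has at most $M+M^2$ terms, so it suffices to bound $\M_s$ below by each of them. In both constructions, $u$ is uniform on the unit sphere of $\R^p$, and $\bar u$ is its posterior mean.

\paragraph{The term $V_m(s,s)$.} By (\ref{dual}), there are numbers $|a_A|\le\alpha\omega_{|A|}$ for $A\ni m$, and $|a'_{s'}|\le h$, such that $\varphi(s')=\sum_{m\in A\subseteq O_{s'}}a_A+a'_{s'}$ satisfies
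\[
\sum_{s':\,m\in O_{s'}}n_{s'}\varphi(s')^2\le p,\qquad\varphi(s)^2=V_m(s,s).
\]
We build a model in which block $m$ of $b_{s'}$ is proportional to $\varphi(s')u$.

For each $A\ni m$ with $k=|A|-1\ge1$, reserve one coordinate in each modality of $A\setminus\{m\}$, and call these coordinates $\zeta_{A,1},\dots,\zeta_{A,k}$. Different sets use different coordinates, which is possible since $p\ge2^M$. Let $\Sigma^0$ give each such chain the covariance $J_k$, and let it agree with $\bar aI$ in all other entries. Put $\tau=\alpha/(2^M\kappa)$ and $c_0=4^{-M-1}\kappa^{-2}$. Obtain $\Sigma$ from $\Sigma^0$ by setting
\[
\Cov(x_m,\zeta_{A,k})=-\epsilon_Au,\qquad\epsilon_A=\frac{c_0a_A}{\tau(J_k^{-1})_{1k}} .
\]
Let $\Var(y)=2$, $\Cov(\zeta_{A,1},y)=\tau$ and $\Cov(x_m,y)=c_0a_{\{m\}}u$, with the rest of $\mu$ equal to zero.

By (\ref{chain}), $\sum_A|\epsilon_A|\le\delta_*/4$. Hence $\|\Sigma-\Sigma^0\|\le\delta$. By Gershgorin's theorem, in a basis containing $u$, both matrices have spectra in $[1-\rho,1]$. Also $\|\mu\|\le\alpha/\kappa$, so the joint law exists, $\|\beta_O\|\le\alpha$, and $\sigma_O^2\ge1$.

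Let $m\in O_{s'}$, and condition on the observed modalities other than $m$. A chain with an unobserved coordinate contributes nothing to the partial covariance of $y$ and $u^\top x_m$. A fully observed chain contributes $\tau\epsilon_A(J_k^{-1})_{1k}=c_0a_A$. The partial variance $\nu_{s'}$ of $u^\top x_m$ lies in $[1/\kappa,1]$. Therefore block $m$ of $\beta_{O_{s'}}$ is
\[
c_0\nu_{s'}^{-1}\sum_{m\in A\subseteq O_{s'}}a_A\,u .
\]
Define $b_{s'}$ by adding $c_0\nu_{s'}^{-1}a'_{s'}u$ to this block, a change of norm at most $h$. For sources without modality $m$, let $b_{s'}=\beta_{O_{s'}}$. Finally, let $Q_{s'}=\Sigma^0_{O_{s'}}$ for all sources. Then $\bar\Sigma$ agrees with $\Sigma^0$ on every pattern, and Assumption~\ref{ass} holds.

The law of the data depends on $u$ only through the blocks $c_0\nu_{s'}^{-1}\varphi(s')u$. Let $P_0$ be the law with these blocks set to zero. Then
\[
\KL(P_u\|P_0)\le\tfrac12c_0^2\kappa^2\sum_{s'}n_{s'}\varphi(s')^2\le\tfrac12c_0^2\kappa^2p,
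\]
and Lemma~\ref{lem:info} gives $\E\|\bar u\|^2\le1/2$. Since $Q_s$ does not depend on $u$, the Bayes predictor is linear, with the posterior mean of $b_s$ as its coefficient. Its risk is at least
\[
\kappa^{-1}c_0^2\varphi(s)^2(1-\E\|\bar u\|^2)\ge cV_m(s,s).
\]

\paragraph{The term of a pair $A=\{m',m\}\subseteq O_s$.} Now use no shift and no drift. Let $\zeta$ be the first coordinate of $x_{m'}$. Let $\Sigma$ equal $\bar aI$, except that $\Cov(x_m,\zeta)=-\epsilon u$, where $\epsilon^2=\min\{\rho^2/16,\,p/(128N_A)\}$. Let $\Var(y)=2$ and $\Cov(\zeta,y)=\tau=\alpha/\kappa$, with the rest of $\mu$ equal to zero. Assumption~\ref{ass} holds as before. Block $m$ of $b_s$ is $bu$, where $b=\tau\epsilon/(\bar a^2-\epsilon^2)\ge\tau\epsilon$, and the other blocks do not depend on $u$.

Let $P_0$ be the law with $\epsilon=0$. Only the sources that observe $A$ differ from $P_0$. In each of them, the squared multiple correlation of $u^\top x_m$ with $(\zeta,y)$ is
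\[
\varrho^2=\frac{\epsilon^2}{\bar a(\bar a-\tau^2/2)}\le8\epsilon^2\le\tfrac12 .
\]
The divergence per observation is $-\frac12\log(1-\varrho^2)\le8\epsilon^2$. Lemma~\ref{lem:info} again gives $\E\|\bar u\|^2\le1/2$.

Here $Q_s$ depends on $u$, so we compare two values $u$ and $u'$. Consider the event that $|\zeta|\le1$ and that the projection of $x_m$ onto a plane containing $u$ and $u'$ has norm at most 1. On this event, both covariate densities are at least a constant times the density of $N(0,\bar aI)$. The two regression functions differ by $b(u-u')^\top x_m$. Hence, for every predictor, the two excess risks sum to at least $cb^2\|u-u'\|^2$. Averaging over two independent posterior draws bounds the Bayes risk below by
\[
cb^2(1-\E\|\bar u\|^2)\ge c\alpha^2\min(\rho^2,p/N_A).\tag*{\qed}
\]

\subsection{Corollary~\ref{cor} and the examples}\label{app:cor}

The lower bound in the corollary is (\ref{single}). For the upper bound, take $a_A$ and $\varphi$ as in Appendix~\ref{app:lower}, with $a'=0$. If $m\in A'\subseteq A\subseteq O_s$, the value of $\varphi$ at the source with pattern $A'$ is at most $\sqrt{p/(\gamma N_A)}$ in absolute value. M\"obius inversion gives $|a_A|\le2^{|A|}\sqrt{p/(\gamma N_A)}$. Together with $|a_A|\le\alpha\omega_{|A|}$, this bounds $V_m(s,s)=\varphi(s)^2$ as required.

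Now let $M=3$, and use the first construction of Appendix~\ref{app:lower} with $m=1$ and $a'=0$.
\begin{itemize}
\item Let only $a_{\{1,2\}}=\alpha\delta_*$ be nonzero. Then $\bar\Sigma=\bar aI$, so the imputed values are zero, and a common regression uses one coefficient on $x_1$ for all sources. The true coefficient is zero for pattern $\{1\}$, and it has norm of order $\alpha\delta_*$ for patterns that contain $\{1,2\}$.
\item Let only $a_{\{1,2,3\}}=\alpha\rho r$ be nonzero, and take $Q_{s'}=\Sigma_{O_{s'}}$, so that there is no shift. The values $u$ and $-u$ give the same regression vectors in all incomplete sources. In the complete source, these vectors differ by order $\alpha\rho^2$.
\end{itemize}
Finally, remove the single-modality sources. In (\ref{dual}), the choice $\lambda=e_{\{1,2\}}$ gives $V_1(s,s)\le2\alpha^2\delta_*^2+p/n$. The choice $a_{\{1\}}=-a_{\{1,2\}}=-a_{\{1,3\}}=\alpha\delta_*/2$ is feasible when $n_0\le p$, and it gives $V_1(s,s)\ge\alpha^2\delta_*^2/4$. The other modalities are symmetric. \qed

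\subsection{Upper bounds in Theorems~\ref{thm:many} and~\ref{thm:exact}}\label{app:sgd}

For each $m$, take a basis $\psi_{m,i}$, orthonormal in $L^2(\pi)$, for the span of the functions $s\mapsto\I(A\subseteq O_s)$ with $m\in A$ and $|A|\le t$. There are at most $d=d_1+\dots+d_t$ basis functions in total. Write $v_{s,m}=\sum_i\psi_{m,i}(s)w_{m,i}$ with $w_{m,i}\in\R^p$, so that $\|w\|^2=\sum_s\pi_s\|v_s\|^2$. Restrict $w$ to the convex set where $\max_s\|v_s\|\le C$. By Lemma~\ref{lem:exp}, we can choose $C$ so that $v_s=G_t(O_s)$ is feasible.

Condition on the first half of the sample. The average excess risk
\[
F(w)=\sum_s\pi_s\|Q_s^{1/2}(W_s^{-1}v_s-b_s)\|^2
\]
is strongly convex with modulus $\varsigma=1/(2\kappa)$. With $z=W_s^{-1}x_{O_s}$, the vectors $2(v_s^\top z-y)\psi_{m,i}(s)z_m$ form an unbiased estimate of its gradient. Given $s$, the variables are jointly Gaussian, so
\[
\E[(v_s^\top z-y)^2\|z_m\|^2\mid s]\le3\,\E[(v_s^\top z-y)^2\mid s]\;\E[\|z_m\|^2\mid s]\le Cp .
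\]
The stochastic gradient therefore has second moment at most $B^2=Cpd$. Run $T=\lfloor N/2\rfloor$ projected steps of size $2/\{\varsigma(i+1)\}$, $i=1,\dots,T$, and average the iterates with weights proportional to $i$. By Lacoste-Julien et al.\ (2012), the expected value of $F$ exceeds its constrained minimum by at most $2B^2/\{\varsigma(T+1)\}\le Cpd/N$.

If imputation is off, Lemma~\ref{lem:exp} and $Q_s\preceq I$ bound the minimum by $E_t^2\alpha^2$. The risk is then at most $E_t^2\alpha^2+Cpd/N$. Since $d\le M^t$, this is the upper bound in Theorem~\ref{thm:exact}.

In both modes, the minimum is at most $C\alpha^2\omega_{t+1}^2+C\sum_s\pi_s\|W_s-\bar W_{O_s}\|^2$. By (\ref{tail1}) and (\ref{Werr}), the last sum has expectation at most
\[
C\sum_{m,m'}\frac{N_{\{m,m'\}}}N\cdot\frac p{N_{\{m,m'\}}}\le\frac{CpM^2}N ,
\]
where the sum runs over the pairs that are observed together. As $d_1+d_2=M^2$, this proves Theorem~\ref{thm:many}(a). In part (b), $d_{j+1}\ge2d_j$ for $j\le t$, so $d\le2d_t$. \qed

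\subsection{Lower bounds in Theorems~\ref{thm:many} and~\ref{thm:exact}}

For a pattern $O$ of the balanced design, let $\phi_O=L^{-1/2}\mathbf 1_O\in\R^M$. We first show that the tensor powers of $\phi_O$ spread over many directions.

\begin{lemma}\label{lem:spread}
Let $1\le k<L\le M/2$, and put $\eta_k=k^2/L+2kL/M$. Let $\Gamma_m$ be the average of $\phi_O^{\otimes k}(\phi_O^{\otimes k})^\top$ over the patterns $O\ni m$. If $0\preceq H\preceq I$, then
\[
\tr(H\Gamma_m)\le\eta_k+\tr(H)\Big/\binom{M-1}k .
\]
\end{lemma}

\begin{proof}
Put $n=M-1$ and $\ell=L-1$. For a $k$-subset $A$ of $[M]\setminus\{m\}$, let $e_A$ be the normalized sum of the basis tensors given by its orderings. Then $\langle e_A,\phi_O^{\otimes k}\rangle=\sqrt{k!/L^k}\,\I(A\subseteq O)$. The compression of $\Gamma_m$ to the span of the $e_A$ is therefore $k!L^{-k}\binom n\ell^{-1}BB^\top$, where $B$ is the inclusion matrix of $k$-subsets in $\ell$-subsets. The matrix $BB^\top$ has the eigenvalue $\binom{n-2k}{\ell-k}$ on a subspace of dimension $D=\binom nk-\binom n{k-1}$ (Godsil and Meagher, 2016, Chapter 6). Let $\lambda_0$ be the corresponding eigenvalue of the compression. Using $\binom n\ell\binom\ell k=\binom nk\binom{n-k}{\ell-k}$, we find
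\[
\lambda_0\binom nk=\prod_{i=1}^k\Big(1-\frac iL\Big)\cdot\binom{n-2k}{\ell-k}\Big/\binom{n-k}{\ell-k}.
\]
The last ratio is the probability that a random $(\ell-k)$-subset of $n-k$ points avoids $k$ given points. Hence $1-k^2/L-kL/M\le\lambda_0\binom nk\le1$. Also $D/\binom nk=1-k/(M-k)\ge1-kL/M$, so $D\lambda_0\ge1-\eta_k$.

By interlacing, $\Gamma_m$ has at least $D$ eigenvalues that are at least $\lambda_0$. Since its trace is 1, we get $\tr(\Gamma_m-\lambda_0I)_+\le\eta_k$. The claim follows from $\Gamma_m\preceq\lambda_0I+(\Gamma_m-\lambda_0I)_+$.
\end{proof}

\paragraph{Embedding a tridiagonal system.} Let $2\le j\le L$ and $p\ge3M^{j-1}$. Suppose that a symmetric tridiagonal $j\times j$ matrix $J$ and a number $\tau$ satisfy
\begin{equation}\label{admiss}
J\preceq I,\qquad J':=J-\tfrac12\tau^2e_1e_1^\top\succeq(1-\rho)I,\qquad\|\vartheta\|\le\alpha\ \text{ for }\vartheta:=\tau J^{-1}e_1 .
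\end{equation}
Let the Cholesky factor of $J'$ have diagonal entries $f_1,\dots,f_j$ and subdiagonal entries $g_2,\dots,g_j$, and put $g_1=\tau/\sqrt2$. Take independent standard Gaussian tensors $\xi^{(i)}\in(\R^M)^{\otimes i}$ for $0\le i<j$, and set
\[
y=\sqrt2\,\xi^{(0)},\qquad\zeta^{(i)}=f_i\xi^{(i)}+g_iL^{-1/2}\,\xi^{(i-1)}\otimes\mathbf 1\quad(1\le i<j).
\]
Modality $m$ stores the entries of these tensors whose last index is $m$. This uses at most $M^{j-1}$ coordinates. Its remaining $p'\ge2p/3$ coordinates are
\[
x_m'=f_j\varepsilon_m+g_jL^{-1/2}U_m\xi^{(j-1)} .
\]
Here the $\varepsilon_m$ are independent standard Gaussian vectors, and the $U_m$ are independent uniform $p'\times M^{j-1}$ matrices with orthonormal columns. The vectors $U_m^\top x_m'$ are the slices of a tensor $\zeta^{(j)}$ of the same form as above. The rest of $x_m'$ is independent noise of variance $f_j^2$.

Fix $O$. Take an orthonormal basis of $\R^M$ that consists of $\phi_O$, further vectors supported on $O$, and the $e_m$ with $m\notin O$. Every product basis tensor is uniquely of the form $w\otimes\phi_O^{\otimes i}$, where $w$ is empty or its last factor differs from $\phi_O$. The observed coordinates of the $\zeta^{(i)}$ split into independent chains, one for each $w$.
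\begin{itemize}
\item If $w$ is empty, the chain has covariance $J$, and its covariance with $y$ is $\tau e_1$. No other chain is correlated with $y$.
\item If the last factor of $w$ is supported on $O$, it is orthogonal to $\mathbf 1$. The covariance of the chain is then $J'$ or a Schur complement of $J'$.
\item If the last factor of $w$ is $e_m$ with $m\notin O$, the coordinate of $w$ itself is unobserved. The rest of the chain has a principal submatrix of $J$ as its covariance.
\end{itemize}
By (\ref{admiss}), all these matrices have spectra in $[1-\rho,1]$, and the numbers $f_i^2$ lie in the same interval. So Assumption~\ref{ass}(a) holds, with $\|\beta_O\|=\|\vartheta\|$ and $\sigma_O^2=2-\vartheta^\top J\vartheta\ge1$. The coefficient of $x_m'$ in $\beta_O$ is $\vartheta_jL^{-1/2}U_m\phi_O^{\otimes(j-1)}$. The other coefficients do not depend on the $U_m$.

Now let $h=0$. Give the sources any covariances that do not depend on the $U_m$, satisfy Assumption~\ref{ass}(b) and (d), and obey $Q_s\succeq\lambda I$. Let $P_0$ be the law with the coefficients of all $x_m'$ set to zero. Then $\KL(P_U\|P_0)\le N\vartheta_j^2/2$, and Lemma~\ref{lem:info} gives $\sum_m\E\|\bar U_m\|_F^2\le6N\vartheta_j^2/p$. Each modality is observed with probability $L/M$. With $k=j-1$ in Lemma~\ref{lem:spread}, the Bayes risk therefore yields
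\begin{equation}\label{master}
\bar\M\ge\frac{\lambda\vartheta_j^2}M\sum_m\big\{1-\E\tr(\bar U_m^\top\bar U_m\Gamma_m)\big\}
\ge\lambda\vartheta_j^2\Big(1-\eta_{j-1}-\frac{6N\vartheta_j^2}{pd_j}\Big).
\end{equation}

\paragraph{Theorem~\ref{thm:many}(b).} Let $j\in\{t,t+1\}$, so that $\eta_{j-1}\le1/2$. Let $J$ be $J_j$ with its last off-diagonal entry replaced by $-\epsilon$, where $\epsilon=\delta_*/(4\kappa)$. Diagonal dominance gives $J\preceq I$ and $J-(1-\rho)I\succeq(\rho/4)e_1e_1^\top$. Since $\alpha^2\le\rho$, (\ref{admiss}) holds for all $0\le\tau\le\alpha/(2\kappa)$. As $\det J\le\det J_{j-1}$, (\ref{chain}) gives $\vartheta_j\ge\tau\epsilon r^{j-2}/\kappa$. We can thus choose $\tau$ so that
\[
\vartheta_j^2=\min\Big(\frac{\alpha^2\omega_j^2}{64\kappa^6},\frac{pd_j}{24N}\Big).
\]
Let $\Sigma^0$ be the covariance of the same construction with $g_j$ replaced by zero, and take $Q_s=\Sigma^0_{O_s}$. These matrices do not depend on the $U_m$, and their spectra lie in $[1-\rho,1]$. Within each chain, $\Sigma_O-\Sigma_O^0$ has at most the off-diagonal entry $g_jf_{j-1}=-\epsilon$ and the diagonal entry $g_j^2\le\kappa\epsilon^2$. Hence $\|\bar\Sigma_O-\Sigma_O\|\le2\epsilon\le\delta$. Now (\ref{master}) gives $\bar\M\ge c\min(\alpha^2\omega_j^2,pd_j/N)$. The minimum equals $pd_t/N$ for $j=t$, and $\alpha^2\omega_{t+1}^2$ for $j=t+1$. \qed

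\paragraph{Theorem~\ref{thm:exact}.} Put $\rho'=\rho-\alpha^2$, which is eventually positive. Let $E'$ and $q'$ be $E_t$ and $q_t$ with $\rho'$ in place of $\rho$. Let $z_0<\dots<z_t$ be the points of $[1-\rho',1]$ where $|q'|=E'$. Let $l_i$ be the Lagrange weights for which $q(0)=\sum_il_iq(z_i)$ whenever $\deg q\le t$. Both $l_i$ and $q'(z_i)$ alternate in sign, so $E'\sum_i|l_i|=1$. Define
\[
D=\mathrm{diag}(z_i),\qquad b_i=\alpha\sqrt{E'|l_i|},\qquad w_i=\mathrm{sign}(l_i)\sqrt{E'|l_i|}.
\]
Then $\|b\|=\alpha$ and $\|w\|=1$. Moreover, $\langle w,D^kb\rangle=\alpha E'\,\I(k=0)$ for $0\le k\le t$.

The vectors $Db,\dots,D^{t+1}b$ are linearly independent, by the Vandermonde determinant. Orthonormalize them in this order. In the resulting basis, $D$ is a tridiagonal matrix $J$ of order $j=t+1$, and $Db=\tau e_1$ with $\tau\le\alpha$. The last basis vector is $\pm w$. Hence (\ref{admiss}) holds, and $|\vartheta_j|=\alpha E'$.

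Take $Q_s=I$, which is allowed because $\delta=\infty$. By (\ref{master}),
\[
\frac{\bar\M}{\alpha^2}\ge E'^2\Big(1-\eta_t-\frac{6N\alpha^2}{pd_{t+1}}\Big).
\]
Here $E'\to E_t$, $\eta_t\to0$ and $d_{t+1}\sim M^{t+1}/t!$, so the right side tends to $E_t^2$. \qed

\section*{References}
{\footnotesize
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
\item Ayme, A., Boyer, C., Dieuleveut, A., and Scornet, E. (2022). Minimax rate of consistency for linear models with missing values. arXiv:2202.01463.
\item Bertsimas, D., Delarue, A., and Pauphilet, J. (2025). Adaptive optimization for prediction with missing data. \emph{Machine Learning}.
\item Cheng, C., Cheng, G., and Duchi, J. (2023). Collaboratively learning linear models with structured missing data. arXiv:2307.11947.
\item Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Annals of Statistics}, 22:238--270.
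\item Godsil, C. and Meagher, K. (2016). \emph{Erd\H{o}s--Ko--Rado Theorems: Algebraic Approaches}. Cambridge University Press.
\item Greenbaum, A. (1979). Comparison of splittings used with the conjugate gradient algorithm. \emph{Numerische Mathematik}, 33:181--194.
\item Hazan, E., Livni, R., and Mansour, Y. (2015). Classification with low rank and missing data. arXiv:1501.03273.
\item Lacoste-Julien, S., Schmidt, M., and Bach, F. (2012). A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002.
\item Le Morvan, M., Josse, J., Moreau, T., Scornet, E., and Varoquaux, G. (2020). NeuMiss networks: differentiable programming for supervised learning with missing values. arXiv:2007.01627.
\item Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and its Applications}, 35:454--466.
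\item Nemirovski, A. and Yudin, D. (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.
\item Risebrow, B. M. and Berrett, T. B. (2026). Semi-supervised linear regression with missing covariates. arXiv:2602.13729.
\item Sell, T., Berrett, T. B., and Cannings, T. I. (2024). Nonparametric classification with missing data. \emph{Annals of Statistics}, 52:1178--1200.
\item Stempfle, L., Panahi, A., and Johansson, F. D. (2023). Sharing pattern submodels for prediction with missing values. \emph{AAAI}; arXiv:2206.11161.
\item Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}. Cambridge University Press.
\item Xu, Q. and Qu, A. (2025). Representation retrieval learning for heterogeneous data integration. arXiv:2503.09494.
\item Xue, F. and Qu, A. (2021). Integrating multisource block-wise missing data in model selection. \emph{Journal of the American Statistical Association}, 116:1914--1927.
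\item Yu, G., Li, Q., Shen, D., and Liu, Y. (2020). Optimal sparse linear prediction for block-missing multi-modality data without imputation. \emph{Journal of the American Statistical Association}, 115:1406--1419.
\item Yu, J., Zhang, K., Zhou, D., and Zhu, G. (2026). Pattern-calibrated multimodal prediction under blockwise missingness. arXiv:2607.01821.
\end{list}}

\end{document}
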